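# Accidental Invariance in Causal Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to generalize to an unseen task is to test every subset of predictors for invariance and keep the most accurate subset that passes. We ask whether this search can itself produce the invariance it is looking for, and show that it can. We study the Gaussian example of Rojas-Carulla et al. (2018) with $q$ unstable effects of the target, $D=o(\sqrt q)$ training tasks and sample size $n$ per task. Their subset search has a sharp threshold at $(D-1)\log_2 n=2q$. Above it, the search returns the causal parents. Below it, the search selects more than half of the unstable predictors, in a proportion that we compute, and its test error tends to that of a constant predictor. Their greedy variant, proposed as a computational shortcut, succeeds with two tasks and polynomially many examples. When the interventions are shifts, no valid invariance test repairs the full search. Over linear Gaussian causal models with random shifts, the same threshold is sufficient for the full search and necessary for every method that returns a linear predictor.

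## 1 Introduction

A predictor trained on a few tasks may fail on a new one because it uses features whose relation to the target changes. Rojas-Carulla, Schölkopf, Turner and Peters (2018), abbreviated RSTP below, propose to predict from an *invariant set*: a set $S$ of features such that the law of the target $Y$ given these features is the same in all tasks. They prove that this is optimal against an adversary who preserves that conditional. We study what happens when the set has to be found from data.

### 1.1 Subset search in domain generalization

The **full search** (Algorithm 1 of RSTP) treats each subset $S$ as follows. It fits least squares to the pooled training tasks, and accepts $S$ unless a test finds that the validation residuals have different laws in different tasks. It then returns the accepted set with the smallest validation error. When there are too many subsets, RSTP suggest a **greedy search**, for which they give no guarantee.

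The full search makes a single choice among exponentially many candidates, and it favors those containing unstable predictors. The instabilities of several predictors may cancel. How much data does it take before no subset passes by cancellation, and what is returned until then?

### 1.2 Prior work

A first line of work studies the **most predictive invariant set** (Magliacane et al., 2018; Pfister et al., 2021; Kühne et al., 2026), building on invariant causal prediction (Peters et al., 2016). Fan et al. (2024) and Zhang et al. (2026) give finite-sample guarantees for penalized searches over all subsets, under identification conditions that separate wrong sets from invariance. We determine how small this separation typically is.

A second line concerns **failures of invariance criteria**. Pfister et al. (2019) and Zhang et al. (2026, Example 2) give particular models in which pooled residuals hide a changing conditional. Rosenfeld et al. (2021) show that searching over continuous linear representations can require as many tasks as unstable features. Uhler et al. (2013) show that near-cancellations are common in Gaussian causal models. Goddard et al. (2022) give lower bounds on the error probability of invariant causal prediction. To our knowledge, no earlier work locates a threshold for subset search or describes the set that it selects.

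Work on **computation** has treated exhaustive search as the statistical benchmark. Gu et al. (2025) prove that finding an invariant set is NP-hard, and Zhou et al. (2026) report that exhaustive search outperforms cheaper methods. That more search can hurt generalization is an old observation in rule learning (Quinlan and Cameron-Jones, 1995).

Finally, the cancellations we use are those of **random number partitioning** and subset sum (Karmarkar et al., 1986; Lueker, 1998; Costello, 2009; Turner et al., 2020). Lemma 7 adapts the second moment argument from that literature to weighted vectors and biased subsets. Pensia et al. (2020) use the related idea that choosing a subset can imitate tuning real weights.

### 1.3 Contribution

We find the exact exponent of the sample size that the full search needs, namely $4^{(1+o(1))q/(D-1)}$. At this point the selected fraction of unstable predictors jumps from one half to zero. The greedy search needs only polynomially many examples in the same model. We then show that, under shift interventions, the obstruction does not depend on the test, and that for general causal graphs it does not depend on the method.

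### 1.4 Organization of the paper

Section 2 states the assumptions and compares the two searches. Section 3 treats other tests and other methods. Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Searching for invariant conditionals among many unstable predictors

We take the model of Proposition 2 in RSTP, with $q$ effects of the target instead of one, and with Gaussian coefficients as in their simulations.

- **(M)** In task $k$,
$$Y=\alpha^\top X+N_Y,\qquad Z_j=\gamma_j^kY+\eta_j,\quad j=1,\dots,q,$$
where $X\sim\mathcal N(0,I_s)$, $N_Y\sim\mathcal N(0,\sigma^2)$ and $\eta\sim\mathcal N(0,I_q)$ are independent. The coefficients $\gamma_j^k$ are i.i.d. $\mathcal N(0,1)$. The parameters $s\ge1$, $\sigma>0$ and $\alpha$ are fixed, and all $\alpha_i\neq0$.

- **(N)** Each of the $D\ge2$ training tasks supplies $n$ examples for fitting and $n$ for validation. As $q\to\infty$, we have $D=o(\sqrt q)$, $n\ge q^5$, and
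$$\frac{(D-1)\log_2n}{2q}\longrightarrow\lambda\in[0,\infty].$$

The unit variances in (M) are a choice of scale. There are $p=s+q$ predictors. Write $S^*$ for the $s$ parents and $V=\|\alpha\|^2+\sigma^2$ for the variance of $Y$. All variables are centered, so the regressions in this section have no intercept.

Given the fitting sample, the validation residuals in task $k$ are i.i.d. $\mathcal N(0,v_k^2)$ for some $v_k$. The test is a function of these residuals, with a fixed level $\delta$. We use two properties.

- **(T1)** If all $v_k$ are equal, it rejects with probability at most $\delta+o(1)$, uniformly in their value.
- **(T2)** If $\min_kv_k\le(1-q/\sqrt n)\max_kv_k$, it accepts with probability at most $3^{-q}$.

The Levene test has both properties (Appendix A.9). Any permutation test, including one based on HSIC, satisfies (T1).

We measure a predictor $\beta=(w,b)$, which outputs $w^\top X+b^\top Z$, by its squared error averaged over a new task drawn from (M):
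$$\mathcal E(\beta)=\mathbb E(Y-w^\top X)^2+(V+1)\|b\|^2.\tag{1}$$
The causal predictor has error $\sigma^2$ and the constant predictor has error $V$.

There is no identification problem here. In the conditional law of $Y$ given any set containing $Z_j$, the coefficient of $Z_j$ divided by the conditional variance equals $\gamma_j^k$. So already with two tasks, almost surely no invariant set contains any $Z_j$.

### 2.1 Full subset search

Let $H$ be the binary entropy in bits, let $a\sim\mathcal N(0,1)$, and put $\pi_\theta(a)=1/(1+e^{-\theta a^2})$. The function $\theta\mapsto\mathbb EH(\pi_\theta(a))$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty]$. For $\lambda<1$, define
$$x(\lambda)=\mathbb E\,\pi_\theta(a),\qquad\text{where $\theta$ solves }\ \mathbb EH(\pi_\theta(a))=\lambda.\tag{2}$$
Then $x(0)=1$, and $x(\lambda)$ decreases to $1/2$ as $\lambda\uparrow1$.

**Theorem 1 (Half or nothing).** *Assume (M), (N), (T1) and (T2). Let the full search return the set $\hat S$ and the fitted predictor $\hat\beta$, and let $\hat A=\{j:Z_j\in\hat S\}$. For every $\varepsilon>0$, the following holds with probability at least $1-\delta-o(1)$.*

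1. *If $\lambda>1$, then $\hat S=S^*$ and $|\mathcal E(\hat\beta)-\sigma^2|\le\varepsilon$.*
2. *If $\lambda<1$, then the validation error of $\hat\beta$ is at most $\varepsilon$, while*
$$|\mathcal E(\hat\beta)-V|\le\varepsilon\qquad\text{and}\qquad\bigl|\,|\hat A|/q-x(\lambda)\bigr|\le\varepsilon.$$

*The two statements about errors in part 2 need only (T1).*

With two tasks, the critical sample size is $4^{q+o(q)}$. Below it, additional data bring no improvement in the limiting test error. The output also gives no warning, since it passes the test and its validation error is close to zero.

**Origin of the threshold.** Let $g_j=(\gamma_j^1,\dots,\gamma_j^D)^\top$, and let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto $\mathbf 1^\perp$. The variables
$$a_j=g_j^\top\mathbf 1/\sqrt D,\qquad \xi_j=\Pi g_j$$
are independent standard Gaussians in dimensions $1$ and $D-1$. We show that the pooled residuals of a set containing $(Z_j)_{j\in A}$ have nearly the same law in all tasks whenever the subset sum
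$$T_A=\sum_{j\in A}a_j\xi_j$$
is nearly zero. The test resolves differences of order $n^{-1/2}$. Up to subexponential factors, a given $A$ therefore passes with probability $n^{-(D-1)/2}\approx2^{-\lambda q}$, and there are $2^q$ candidates.

Most subsets have about $q/2$ elements, so these are the last to be eliminated. Among the survivors, the validation error favors a large value of $\sum_{j\in A}a_j^2$. This preference produces the weights $\pi_\theta$.

### 2.2 Greedy subset search

We use the greedy search as described in the text of Section 3.3 of RSTP. It starts from the empty set and inspects all sets that differ from the current one by one predictor. It moves to the accepted neighbor with the smallest training error or, if none is accepted, to the neighbor with the smallest test statistic. At the end it returns the accepted set with the smallest validation error.

**Proposition 2 (Greedy search).** *Assume (M), (N), (T1) and (T2). For every $\lambda\ge0$, the greedy search with at least $s$ iterations returns $S^*$ with probability at least $1-(s+1)\delta-o(1)$.*

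In particular, $D=2$ and $n=q^5$ suffice. The two searches use the same data, test and final selection rule. The greedy one is protected because it meets unstable predictors one at a time, so their instabilities cannot cancel.

## 3 Limits for other tests and other methods

In (M), comparing regression coefficients across tasks would expose the sets that the residual test misses. We now show that better tests do not solve the problem in general. All regressions in this section include an intercept, and $\mathcal E$ again denotes the error averaged over a new random task.

### 3.1 Arbitrary tests of invariance

Replace the equations for the $Z_j$ in (M) by
$$Z_j=Y+\mu_j^k+\eta_j,\tag{3}$$
where the shifts $\mu_j^k$ are i.i.d. $\mathcal N(0,\tau^2)$ and $1\le\tau\le q^{O(1)}$. The test for a set $S$ may now use all the data in any way. We require only that it rejects with probability at most $\delta$ under every fixed choice of shifts for which $S$ is invariant.

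**Proposition 3 (Any valid test).** *Assume (3) and (N), and let $x\in[1/2,1)$ satisfy $H(x)>\lambda$. With probability at least $1-\delta-o(1)$, the full search selects at least $(x-o(1))q$ unstable predictors, and $\mathcal E(\hat\beta)\ge(1-o(1))\tau^2/q$.*

Such an $x$ exists whenever $\lambda<1$. Making the shifts polynomially stronger does not prevent the wrong selection, and for $\tau^2/q\to\infty$ the test error diverges.

### 3.2 General structural equation models

Consider any acyclic linear structural equation model (SEM) on $p$ predictors and $Y$, with arbitrary intercepts and independent nondegenerate Gaussian noises. Let $\sigma^2$ be the noise variance of $Y$. In each task, the equation of each predictor is shifted by its noise standard deviation times an independent $\mathcal N(0,\tau^2)$ variable. The equation of $Y$ is unchanged.

We assume that $\tau\ge1$, and that both $\tau$ and the within-task ratio $\operatorname{Var}(Y)/\sigma^2$ are at most $p^{O(1)}$. We assume (N) with $p$ in place of $q$. No faithfulness condition is imposed.

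**Theorem 4 (Optimality of the threshold).**

1. *Let $\lambda>1$. Run the full search with the test that accepts $S$ if, in every task, the average validation residual is at most $p/\sqrt n$ times the square root of the validation error in absolute value. For every sequence of such SEMs, $\mathcal E(\hat\beta)/\sigma^2\to1$ in probability.*
2. *Let $\lambda<1$. There is $c=c(\lambda)>0$ with the following property. For every method that returns an affine predictor $\hat\beta$, there is a sequence of such SEMs on which $\mathcal E(\hat\beta)\ge c\tau^2\sigma^2$ with probability tending to one.*

For strong shifts, $\tau\to\infty$, the full search thus has the best possible exponent over all graphs. Each task after the first supplies about $\frac12\log_2n$ bits about the parent set, and $p$ bits are needed. Theorem 1 and Proposition 2 show that the full search also pays this worst-case price in a model where it could be avoided.

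## 4 Conclusions and further directions

Passing an invariance test is weak evidence for a set that was chosen among many. In the models studied here, $D$ tasks with $n$ examples each can screen about $n^{(D-1)/2}$ candidates. A search over more subsets than this finds accidental invariances and prefers them to the true one.

Our results are asymptotic, and they do not cover $\lambda=1$, non-Gaussian coefficients, or $D$ of order $\sqrt q$ and larger. Proposition 2 relies on the parents having the same law in all tasks, as they do in the example of RSTP. By Theorem 4, no polynomial guarantee holds for all graphs. It would be useful to characterize the graphs that admit one.

## Appendix A. Proofs

"With high probability" (w.h.p.) means with probability $1-o(1)$. Constants $c,C$ may depend on the fixed parameters.

### A.1 Least squares fits

Fix the task parameters. Let $\mathbb E_k$ be the expectation in task $k$ and let $\bar{\mathbb E}=D^{-1}\sum_k\mathbb E_k$. For a set $S$, let $r$ be the residual of the pooled population regression, and put $R_k=\mathbb E_kr^2$ and $\bar R=\bar{\mathbb E}r^2$. Let $\hat r$ be the residual function with fitted coefficients.

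The sample second moment matrix of $n\ge m$ independent isotropic sub-Gaussian vectors in $\mathbb R^m$ is within $C\sqrt{m/n}$ of the identity in operator norm, with probability at least $1-2e^{-m}$ (Vershynin, 2012, Theorem 5.39). Put $\Delta=C\sqrt{p/n}$. Then w.h.p., in both samples of every task $k$, the empirical mean of $f^2$ lies in $(1\pm\Delta)\mathbb E_kf^2$ for all affine functions $f$ of the predictors and the target. We work on this event.

Let $\varphi$ be an $\bar{\mathbb E}$-orthonormal basis of the regression functions available to $S$. The system $(\varphi,r/\sqrt{\bar R})$ is orthonormal, so its Gram matrix on the fitting sample is within $\Delta$ of the identity. If $z$ is the mean of $\varphi r$ on that sample, the normal equations give
$$\hat r=r-\vartheta^\top\varphi,\qquad\|\vartheta\|\le2\Delta\sqrt{\bar R},\qquad\|\vartheta-z\|\le2\Delta^2\sqrt{\bar R}.\tag{4}$$
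Hence, simultaneously for all $S$,
$$\mathbb E_k(\hat r-r)^2\le4D\Delta^2\bar R,\qquad \bar{\mathbb E}\hat r^2=(1+o(1))\bar R,\qquad\text{validation error}=(1+o(1))\bar R.\tag{5}$$

### A.2 Residual variances under (M)

Write $S=(B,A)$ for the set consisting of $X_B$ and $Z_A$. Define
$$\sigma_B^2=V-\|\alpha_B\|^2,\qquad M=\sigma_B^2I+\|\alpha_B\|^2\Pi,\qquad G=\sum_{j\in A}g_jg_j^\top,$$
$$K=M^{-1}+G/D,\qquad h=K^{-1}\mathbf 1,\qquad L=\frac{\mathbf 1^\top K\mathbf 1}{D}=\sigma_B^{-2}+\frac1D\sum_{j\in A}a_j^2.$$

**Lemma 5.**

- (a) $R_k-R_l=(h_k^2-h_l^2)/V$, and $\bar R=\mathbf 1^\top h/D\ge1/L$.
- (b) $\|Lh-\mathbf 1\|\le V\|T_A\|$.
- (c) Suppose $|R_k-R_l|\le\chi$ for all $k,l$. Let $t=\max_k|h_k|$, and let $\varsigma\in\{\pm1\}^D$ be a sign vector of $h$. Then $t-|h_k|\le VL\chi$ for all $k$, and $\|\Pi K\varsigma\|\le V\sqrt D\,\|K\|^3\chi$.

*Proof.* For coefficients $(w,b)$, put $d=\mathbf 1-\sum_{j\in A}b_jg_j$. The residual in task $k$ is $d_kY-w^\top X_B-b^\top\eta_A$. Its variance is
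$$\|d_k\alpha_B-w\|^2+\sigma_B^2d_k^2+\|b\|^2.\tag{6}$$
The average over $k$ is minimized by $w=\bar d\alpha_B$, where $\bar d$ is the mean of the $d_k$. With this choice, (6) equals $(Md)_k^2/V$ plus a term independent of $k$, and its average is $d^\top Md/D+\|b\|^2$.

Minimizing over $b$ gives $b_j=g_j^\top Md/D$. Thus $KMd=\mathbf 1$, that is, $Md=h$. The minimum is $h^\top Kh/D=\mathbf 1^\top K^{-1}\mathbf 1/D$, which is at least $1/L$ by Cauchy–Schwarz. This proves (a).

For (b), apply $K^{-1}$ to $K\mathbf 1=L\mathbf 1+T_A/\sqrt D$ and use $\|K^{-1}\|\le\|M\|\le V$.

For (c), part (a) gives $t\ge1/L$ and $t-|h_k|\le V\chi/t$. Since $\Pi Kh=0$, we have $\Pi K\varsigma=\Pi K(\varsigma-h/t)$. Now use $L\le\|K\|$. ∎

### A.3 Sets that are rejected

**Lemma 6.** Assume (M), (N) and (T2).

- (a) W.h.p. no set $(B,A)$ with $|A|=1$ is accepted.
- (b) Let $\mathcal A$ be a family of nonempty subsets determined by $(a_j)_{j\le q}$. Suppose that w.h.p. $|\mathcal A|\le2^{\lambda'q}$ for some fixed $\lambda'<\lambda$. Then w.h.p. no set $(B,A)$ with $A\in\mathcal A$ is accepted.

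*Proof.* By (T2) and a union bound over $2^{s+q}$ sets, w.h.p. every accepted set has $\min v_k>(1-q/\sqrt n)\max v_k$, where $v_k^2=\mathbb E_k\hat r^2$. By (5), $|v_k-\sqrt{R_k}|=o(q/\sqrt n)\sqrt{\bar R}$. As $\bar R\le V$, every accepted set then satisfies
$$\max_{k,l}|R_k-R_l|\le\chi:=8Vq/\sqrt n.\tag{7}$$
It remains to exclude (7).

Put $\zeta=2^{-D}q^{-2}$. Let $\Omega$ be the event that $\sum_j\|g_j\|^2\le2qD$, that all $(\gamma_j^k)^2\le4\ln q$, and that $|g_j^\top\varsigma|\ge\zeta$ for all $j$ and all sign vectors $\varsigma$. It holds w.h.p., by the law of large numbers and union bounds.

(a) Let $A=\{j\}$. On $\Omega$ we have $L\le C\ln q$, and the pooled coefficient $b$ of $Z_j$ satisfies
$$|b|=\frac{\sigma_B^2|a_j|/\sqrt D}{1+g_j^\top Mg_j/D}\ge\frac{c|a_j|}{\sqrt D\ln q}.$$
Suppose (7) holds. Two of the first $\min(D,3)$ coordinates of $h$ have the same sign. This is clear for $D\ge3$. For $D=2$, opposite signs would give $2/L\le h_1+h_2\le VL\chi$, which fails for large $q$.

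For these two coordinates, Lemma 5(c) gives $V|b(\gamma_j^k-\gamma_j^l)|=|h_k-h_l|\le VL\chi$. Since $\chi=O(q^{-3/2})$ and $\sqrt D\le q^{1/4}$, it follows that $|a_j(\gamma_j^k-\gamma_j^l)|\le q^{-6/5}$. The two factors are independent Gaussians, so this has probability $O(q^{-6/5}\ln q)$. Sum over $j$ and at most three pairs $(k,l)$.

(b) By (a), we may take $|A|\ge2$. On $\Omega$ we have $\|K\|\le3q$. So (7) and Lemma 5(c) imply, for some sign vector $\varsigma$,
$$\|\Pi G\varsigma+D\,\Pi M^{-1}\varsigma\|\le\kappa:=q^4\chi.\tag{8}$$
Fix $B$, $A$ and $\varsigma$, and condition on $(a_j)$. The second term in (8) is deterministic. The first is $\sum_{j\in A}c_j\xi_j$ with $c_j=g_j^\top\varsigma$. We claim that (8) and $\Omega$ hold together with probability at most $(\kappa/\zeta)^{D-1}$.

If $\varsigma=\pm\mathbf 1$, the $c_j$ are fixed. The sum then has $D-1$ independent Gaussian coordinates, of variance at least $\zeta^2$ unless $\Omega$ fails. The claim follows.

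Otherwise $\|\Pi\varsigma\|\ge1$. Let $x_j$ be the coordinate of $\xi_j$ in the direction of $\Pi\varsigma$, so that $c_j=\|\Pi\varsigma\|x_j+a_j\mathbf 1^\top\varsigma/\sqrt D$. The coordinate of the sum in this direction is $\sum_{j\in A}c_jx_j$. Given all but two of the $x_j$, condition (8) confines the remaining two to an annulus of area at most $2\pi\kappa$. This has probability at most $\kappa$. Given all the $x_j$, the other $D-2$ coordinates are independent Gaussians of variance $\sum_{j\in A}c_j^2$, and the claim follows as before.

A union bound now gives a conditional probability of at most
$$2^{s+D}|\mathcal A|(\kappa/\zeta)^{D-1}=|\mathcal A|\,2^{o(q)}n^{-(D-1)/2}\to0,$$
where we used $D^2=o(q)$. ∎

### A.4 Small subset sums

Write $J(A)=q^{-1}\sum_{j\in A}a_j^2$.

**Lemma 7.** Let $a_1,a_2,\dots$ be i.i.d. copies of a variable $a$ with $a\ne0$ almost surely and $\mathbb Ea^4<\infty$. Independently, let $\xi_j$ be i.i.d. $\mathcal N(0,I_m)$, where $1\le m=o(\sqrt q)$. Let $\kappa\le1$ satisfy $\kappa^m=2^{-\lambda q+o(q)}$. Let $\pi:\mathbb R\to(0,1)$ be measurable, with $\mathcal H:=\mathbb EH(\pi(a))>\lambda$. Then w.h.p. some $A$ satisfies $\|T_A\|\le\kappa$ and $J(A)=\mathbb E[a^2\pi(a)]+o(1)$.

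*Proof.* Condition on a sequence $(a_j)$ for which the strong law holds for the averages used below. Let $Q$ be the law of a random set that contains each $j$ independently with probability $\pi(a_j)$. Put $u_A=(a_j1_{j\in A})_j$ and $\bar u=(a_j\pi(a_j))_j$, and decompose $u_A=c_A\bar u+z_A$ with $z_A\perp\bar u$.

By Chebyshev's inequality, there is a family $\mathcal T$ with $Q(\mathcal T)\to1$ on which, uniformly,
$$c_A\to1,\qquad\frac{\|z_A\|^2}{q}\to\omega,\qquad J(A)\to\mathbb E[a^2\pi(a)],\qquad Q(A)=2^{-\mathcal Hq+o(q)}.$$
Here $\omega=\mathbb E[a^2\pi(a)(1-\pi(a))]>0$.

Let $\Xi$ have columns $\xi_j$, so that $T_A=\Xi u_A$. Choose $\ell=o(\sqrt q)$ with $\ell/m\to\infty$. W.h.p. $\|\Xi\bar u\|^2\le\ell q$, and we condition on such a value of $\Xi\bar u$. The vectors $y_A=\Xi z_A/\|z_A\|$ remain standard Gaussian.

For $A\in\mathcal T$, the event $F_A=\{\|T_A\|\le\kappa\}$ says that $y_A$ lies in a certain ball of radius $\kappa/\|z_A\|$. This ball is contained in $\{\|y\|^2\le C\ell\}$. Therefore
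$$\mathbb P(F_A)\ge\kappa^mq^{-Cm}e^{-C\ell}=2^{-\lambda q-o(q)}.$$
Let $W=\sum_{A\in\mathcal T}Q(A)1_{F_A}/\mathbb P(F_A)$. Then $\mathbb EW\to1$, and it suffices to prove $\mathbb EW^2\le1+o(1)$. For $A,A'\in\mathcal T$, let $\rho$ be the cosine between $z_A$ and $z_{A'}$. Fix a small $\varepsilon>0$.

*Pairs with $|\rho|\le1-\varepsilon$.* The joint density of $(y_A,y_{A'})$ at $(y,y')$, divided by the product of its marginals, is at most
$$(1-\rho^2)^{-m/2}\exp\bigl(|\rho|(\|y\|^2+\|y'\|^2)/2\bigr).$$
Hence $\mathbb P(F_A\cap F_{A'})\le e^{C_\varepsilon\ell|\rho|}\,\mathbb P(F_A)\mathbb P(F_{A'})$.

Moreover, $|\rho|\le C|\langle z_A,u_{A'}-\bar u\rangle|/q$ and $|z_{A,j}|\le2|a_j|$. For fixed $A$ and $A'\sim Q$, Hoeffding's lemma shows that $\ell\langle z_A,u_{A'}-\bar u\rangle/q$ is centered and sub-Gaussian, with variance proxy $O(\ell^2q^{-2}\sum_ja_j^4)=o(1)$. These pairs therefore contribute at most $1+o(1)$.

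*Pairs with $|\rho|>1-\varepsilon$.* Fix $A$, and let $A',A''$ be two such partners with the same sign of $\rho$. Then
$$\sum_{j\in A'\triangle A''}a_j^2=\|u_{A'}-u_{A''}\|^2\le9\varepsilon\omega q.$$
This gives $|A'\triangle A''|/q\le\mathbb P(a^2\le\sqrt\varepsilon)+9\omega\sqrt\varepsilon+o(1)$. So $A$ has at most $2^{\varepsilon'q}$ such partners, where $\varepsilon'\to0$ as $\varepsilon\to0$. Using $\mathbb P(F_A\cap F_{A'})\le\mathbb P(F_{A'})$, these pairs contribute at most $2^{(\varepsilon'-\mathcal H+\lambda+o(1))q}$. This tends to zero for small $\varepsilon$. ∎

### A.5 Proof of Theorem 1

**Part 1.** Apply Lemma 6(b) to the family of all nonempty subsets. W.h.p. only subsets of $S^*$ are accepted. The law of $(X,Y)$ is the same in all tasks, so by (T1) the set $S^*$ is accepted with probability at least $1-\delta-o(1)$. By (5), the validation error of $B\subseteq S^*$ tends to $\sigma_B^2$, which is uniquely minimized by $S^*$. The claim about $\mathcal E$ also follows from (5).

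**Part 2, an accepted set.** Let $\theta$ be as in (2), and fix a finite $\theta'\in[0,\theta)$. Apply Lemma 7 with $\pi=\pi_{\theta'}$, $m=D-1$ and $\kappa=n^{-1/2}$. W.h.p. it gives a set $A_0$, depending only on the coefficients $\gamma$, with
$$\|T_{A_0}\|\le n^{-1/2},\qquad J(A_0)=\mathbb E[a^2\pi_{\theta'}(a)]+o(1).$$
For $S_0=(S^*,A_0)$ we have $L\asymp q/D$. Lemma 5(a,b) and $d=M^{-1}h$ give, uniformly in $k$,
$$\bar R=\frac{1+o(1)}L,\qquad\frac{R_k}{\bar R}-1=O\Bigl(\frac1{L\sqrt n}\Bigr),\qquad d_k=O(1/L).\tag{9}$$

We must check that fitting the coefficients does not make the tasks distinguishable. In task $k$, split $r=U_k-b^\top\eta_{A_0}$ with $U_k=d_kY-\bar d\alpha^\top X$. By (9), $\mathbb EU_k^2=O(L^{-2})$.

Split any regression function $f$ with $\bar{\mathbb E}f^2=1$ in the same way, and call $F_k$ its part that depends on $(X,Y)$. Then $\mathbb EF_k^2\le D$. The parts that depend on $\eta$ are the same in all tasks, and $\bar{\mathbb E}[rf]=0$. Thus
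$$\mathbb E_k[rf]=\mathbb E[U_kF_k]-\frac1D\sum_l\mathbb E[U_lF_l]=O(\sqrt D/L).$$
So $e_k:=\mathbb E_k[\varphi r]$ has norm $O(\sqrt D/L)$.

The variable $e_k^\top z$ has mean zero. For centered jointly Gaussian $f,f'$ we have $\operatorname{Var}(ff')\le2\,\mathbb Ef^2\,\mathbb Ef'^2$. Hence
$$\operatorname{Var}(e_k^\top z)\le\frac{2\|e_k\|^2\max_lR_l}{nD}=O\Bigl(\frac1{nL^3}\Bigr).$$
By (4) and (5), $v_k^2=\mathbb E_k\hat r^2=R_k-2e_k^\top z+O(D\Delta^2/L)$. Together with (9), this gives
$$n\sum_k\Bigl(\frac{v_k^2}{\bar R}-1\Bigr)^2=O_P\Bigl(\frac DL+\frac{D^3q^2}{n}\Bigr)=o_P(1).$$
When small, the left side bounds the Kullback–Leibler divergence from the conditional law of the validation residuals to that of an i.i.d. $\mathcal N(0,\bar R)$ sample. By Pinsker's inequality and (T1), $S_0$ is accepted with probability at least $1-\delta-o(1)$. We continue on this event.

**The errors.** By the selection rule and (5),
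$$\bar R(\hat S)\le(1+o(1))\bar R(S_0)\to0.\tag{10}$$
So the validation error of $\hat\beta$ and its error averaged over the training tasks both tend to zero. Apply (6) with $B=S^*$ to $\hat\beta=(\hat w,\hat b)$, padded with zeros. It shows that $\|\hat b\|\to0$ and $D^{-1}\sum_kd_k^2\to0$, and then that $\hat w\to0$. By (1), $\mathcal E(\hat\beta)\to V$. So far, part 2 has not used (T2).

**The selected fraction.** Lemma 5(a), (9) and (10) give $J(\hat A)\ge J(A_0)-o(1)$. Put $J^*=\mathbb E[a^2\pi_\theta(a)]$. For any $\varepsilon'>0$, choosing $\theta'$ close enough to $\theta$ yields $J(\hat A)\ge J^*-\varepsilon'$.

If $\lambda=0$, then $J^*=1$ and $\sum_{j\notin\hat A}a_j^2\le2\varepsilon'q$. The fraction of omitted indices is at most $\mathbb P(a^2\le\sqrt{\varepsilon'})+2\sqrt{\varepsilon'}+o(1)$, which proves the claim.

If $0<\lambda<1$, take $\varepsilon'=\varepsilon^2/\theta$, write $x=x(\lambda)$, and put $\psi(\nu)=\mathbb E\ln(1+e^{\theta a^2+\nu})$. Then
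$$\psi(0)-\theta J^*=\lambda\ln2,\qquad\psi'(0)=x,\qquad\psi''\le1/4.$$
By the law of large numbers, $\sum_Ae^{\theta qJ(A)+\nu|A|}=e^{q\psi(\nu)+o(q)}$ w.h.p. Take $\nu=\pm4\varepsilon$. The number of sets with $J(A)\ge J^*-\varepsilon'$ and $\pm(|A|/q-x)>\varepsilon$ is then at most
$$\exp\bigl\{q\bigl[\psi(\nu)-\theta(J^*-\varepsilon')-\nu x-4\varepsilon^2+o(1)\bigr]\bigr\}\le\exp\bigl\{q\bigl[\lambda\ln2-\varepsilon^2+o(1)\bigr]\bigr\}.$$
These families are determined by $(a_j)$. By Lemma 6(b), w.h.p. none of their nonempty members is accepted. Since $\hat A\ne\emptyset$ by (10), the claim follows. ∎

### A.6 Proof of Proposition 2

Let $\emptyset=B_0\subset B_1\subset\dots\subset B_s=S^*$ be the chain obtained by forward selection within $S^*$, using the training error. It depends only on the fitting sample. By (T1), all its members are accepted with probability at least $1-(s+1)\delta-o(1)$.

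By Lemma 6(a), w.h.p. every accepted neighbor of a subset of $S^*$ is again a subset of $S^*$. Adding a predictor almost surely lowers the training error, so the search follows the chain. Afterwards it alternates between $S^*$ and an accepted subset of size $s-1$. All accepted sets that it inspects lie in $S^*$, and by (5) the set $S^*$ has the smallest validation error among them. ∎

### A.7 Proof of Proposition 3

Under (3), the law of $Y$ given $(X,Z_A)$ in task $k$ is Gaussian, with variance $v_A=(\sigma^{-2}+|A|)^{-1}$ and mean
$$v_A\Bigl(\sigma^{-2}\alpha^\top X+\sum_{j\in A}(Z_j-\mu_j^k)\Bigr).$$
Let $\mu_j=(\mu_j^k)_{k\le D}$. The set $(S^*,A)$ is invariant if $\Pi\sum_{j\in A}\mu_j=0$.

Apply Lemma 7 with $a\equiv1$, $\pi\equiv x$, $\xi_j=\Pi\mu_j/\tau$ and $\kappa=1/(q\tau\sqrt n)$. W.h.p. there is a set $A_0$ of size $(x+o(1))q$ for which $u=\Pi\sum_{j\in A_0}\mu_j$ has norm at most $1/(q\sqrt n)$.

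Subtract $u$ from $\mu_j$ for one $j\in A_0$. This makes $(S^*,A_0)$ exactly invariant. The Kullback–Leibler divergence between the two laws of the entire data set is $n\|u\|^2\le q^{-2}$. So under the original shifts the set is accepted with probability at least $1-\delta-o(1)$.

Its pooled risk is $(1+o(1))v_{A_0}$, whereas every set $(B,A)$ has pooled risk at least $v_A$. By (5), $|\hat A|\ge(x-o(1))q$.

The pooled risk of $\hat\beta$ tends to zero and is at least $\sigma^2(1-\sum_j\hat b_j)^2$. Hence $\|\hat b\|^2\ge(1-o(1))/q$. Fresh shifts contribute $\tau^2\|\hat b\|^2$ to $\mathcal E(\hat\beta)$. ∎

### A.8 Proof of Theorem 4

**Part 1.** The procedure is translation equivariant, so we may set the intercepts of the SEM to zero. Let $N=(N_0,\dots,N_p)$ be the standardized noises including their shifts, with $N_0$ belonging to $Y$. In task $k$, $N\sim\mathcal N(\mu^k,I)$, where $\mu_0^k=0$ and the other coordinates are i.i.d. $\mathcal N(0,\tau^2)$.

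Identify each linear function $u^\top N$ of the observed variables with the vector $u$. Write $u'=(u_1,\dots,u_p)$ and $m(u)=(u^\top\mu^k)_{k\le D}$. Let $u_S$ be the residual of $Y$ on $X_S$ in the unshifted model. For the parent set, it equals $\sigma e_0$, where $e_0$ is the unit vector of coordinate $0$.

Choose $\varepsilon>0$ with $1+\varepsilon<\lambda$. We have $\Pi m(u_S)\sim\mathcal N(0,\tau^2\|u_S'\|^2\Pi)$. By a union bound, w.h.p.
$$\|\Pi m(u_S)\|\ge2^{-(1+\varepsilon)p/(D-1)}\|u_S'\|\quad\text{for all }S.\tag{11}$$
Also w.h.p., $\|m(u)\|\le p^{C}\|u\|$ for all $u$.

Let $u$ be the linear part of the pooled population residual for $S$. The task means of this residual form the vector $\Pi m(u)$, and $\bar R=\|u\|^2+\|\Pi m(u)\|^2/D$. By Section A.1, the average validation residuals differ from these means by $O(\Delta\sqrt{D\bar R})=o(p/\sqrt n)\sqrt{\bar R}$. Thus the parent set is accepted, and every accepted set satisfies $\|\Pi m(u)\|\le p^Cn^{-1/2}\|u\|$.

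The pooled and unshifted normal equations, both taken in the direction $u-u_S$, give
$$\|u-u_S\|^2=-\tfrac1D\langle\Pi m(u),m(u-u_S)\rangle.$$
So for an accepted set, $\|u-u_S\|$ and $\|\Pi m(u_S)\|$ are at most $p^Cn^{-1/2}\|u_S\|$. By (11), $\|u_S'\|/\|u_S\|\le p^C2^{-cp/D}$. This is *negligible*, meaning smaller than every negative power of $p$.

Write $Y=y^\top N$, so that $y_0=\sigma$ and $\|y\|\le p^C\sigma$. The identity
$$\|u_S\|^2=\langle u_S,y\rangle=\sigma u_{S,0}+\langle u_S',y'\rangle$$
shows that $u_S/\sigma-e_0$ is negligible. By (4), the fitted residual $\hat u^\top N-\hat c$ then has negligible $\hat u/\sigma-e_0$ and $\hat c/\sigma$. Its test error is $\|\hat u\|^2+\tau^2\|\hat u'\|^2+\hat c^2=(1+o(1))\sigma^2$.

**Part 2.** Let $W=(Y,\eta_1,\dots,\eta_p)\sim\mathcal N(0,I)$ and $X_j=Y+\sqrt p\,\eta_j$. For each $S\subseteq\{1,\dots,p\}$, factorize this law in the order $X_S$, $Y$, $X_{S^c}$. This gives an SEM in which $Y$ has parents $S$ and noise variance $\sigma_S^2=(1+|S|/p)^{-1}\in[1/2,1]$. The standardized noise of $Y$ is $u_S^\top W$, where now $u_S$ denotes the unit vector parallel to $(1,-\mathbf 1_S/\sqrt p)$.

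Give the equation of $Y$ the intercept $\sigma_S\nu$, where $\nu\sim\mathcal N(0,\tau^2/D)$ is common to all tasks. In task $k$, $W$ then has identity covariance and mean
$$\nu u_S+\tau(I-u_Su_S^\top)\zeta^k,$$
with independent standard Gaussian vectors $\zeta^k$.

The deviations of the observations from their task averages are independent of these averages, and their law does not depend on $S$. Transform the $D$ averages by an orthogonal matrix with first row $\mathbf 1^\top/\sqrt D$. The resulting vectors are independent centered Gaussians. The first has covariance $(\tau^2+\frac1{2n})I$. Each of the others has covariance $\tau^2(I-u_Su_S^\top)+\frac1{2n}I$, so its density is at most $\sqrt{1+2n\tau^2}$ times that of the first. Hence there is a single law $P_0$ such that the law $P_S$ of the data satisfies
$$dP_S/dP_0\le(1+2n\tau^2)^{(D-1)/2}=2^{\lambda p+o(p)}\qquad\text{for all }S.$$

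The residual $\hat u^\top W-\hat c$ of any affine predictor has $\|\hat u\|^2\ge\operatorname{Var}(Y\mid X)=1/2$. Its test error in the model indexed by $S$ is at least $\tau^2\|(I-u_Su_S^\top)\hat u\|^2$, whatever the value of $\nu$. Call $S$ *served* by the predictor if this quantity is at most $c\tau^2$.

For a served set, the angle between $\hat u$ and the line through $u_S$ has sine at most $\sqrt{2c}$. The squared sine of the angle between $u_S$ and $u_{S'}$ is at least $|S\triangle S'|/(4p)$. So two served sets differ in at most $32cp$ elements, and for $c\le1/64$ a predictor serves at most $2^{H(32c)p}$ sets. Consequently
$$2^{-p}\sum_SP_S(S\text{ is served})\le2^{-(1-\lambda-H(32c)-o(1))p}.$$
This tends to zero if $H(32c)<1-\lambda$. Some fixed pair $(S,\nu)$ has probability at most this average, and $\sigma_S^2\le1$. ∎

### A.9 The Levene test

Let $\bar U_k$ be the mean absolute deviation of the residuals in task $k$ from their sample mean. The Levene statistic is $n\sum_k(\bar U_k-\bar U)^2/((D-1)\hat s^2)$, where $\bar U$ is the average of the $\bar U_k$ and $\hat s^2$ is the within-task variance of the absolute deviations. Under equal Gaussian variances its law is free of parameters and tight. We reject above the $(1-\delta)$-quantile of this law, which gives (T1) with a bounded critical value.

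For (T2), rescale so that $\max v_k=1$. Each $\bar U_k$ is an $n^{-1/2}$-Lipschitz function of standard Gaussians, with mean $v_k\sqrt{2(1-1/n)/\pi}$. Outside an event of probability $2De^{-cq^2}+e^{-cn}$, all $\bar U_k$ lie within $q/(10\sqrt n)$ of their means and $\hat s^2\le2$. Under the hypothesis of (T2), the statistic is then at least $cq^2/D$, which tends to infinity. So (T2) holds for large $q$.
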